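\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf The Evidence in the Order of Arrivals: A One-Event Threshold for Comparing Inhomogeneous Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When adverse events in two arms of an experiment are monitored as inhomogeneous Poisson processes, the $e$-process of Lindon and Kallus can be computed from the order of the events, without their timestamps. We ask how much evidence the order contains. The answer is governed by the \emph{swing} $\delta$, the largest expected surplus or deficit of one arm, relative to a constant share, over any time window. For all intensities with bounded ratio, the evidence in the order against that share is at most a constant times $\min(\delta,\delta^2)$ times the evidence lost with the timestamps, up to a logarithmic term. For periodic intensities with $\nu$ arrivals per period and a share oscillating with amplitude $\epsilon$, the best order-based $e$-process improves on the Lindon--Kallus growth rate by exactly the order $\min(\epsilon^2\nu,\epsilon^4\nu^3,\epsilon^4\nu^5)$, against $\epsilon^2\nu$ with timestamps. The order thus becomes comparable to the full record when the swing reaches about one event. When traffic is proportional to $t^\beta$ and a periodic effect fades like $t^{-\gamma}$, an order-based test of power one exists if and only if $4\gamma\le\min(2+2\beta,1+3\beta,1+5\beta)$.
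\end{abstract}

\section{Introduction}
The event log of an A/B test records when each crash or support call occurred and which arm it came from. Erasing the timestamps leaves a word such as $ABBABAA\ldots$. \citet{LK} model the arms as Poisson processes with intensities $\lambda^A,\lambda^B$ and construct an $e$-process for $H_0:\lambda^A=\lambda^B$. They show that it grows at the same rate as the $e$-process of \citet{LM}. Both statistics are functions of the word alone, and their common rate depends only on the two average intensities.

Is that rate all the word has to offer? If not, does the word retain essentially everything, as ranks do in the classical two-sample problem? The question matters whenever a change affects the timing of events, for instance by raising crashes at peak hours and lowering them at night. An observer with a clock can bet on the right arm at the right hour. An observer of the word has to work out the hour from the word itself.

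In section \ref{sec:setup} we define clock-free $e$-processes and show that nothing is lost by using them when the traffic pattern is an unrestricted nuisance. In section \ref{sec:swing} we prove our main tool, a nonasymptotic bound on the evidence in the word that needs no smoothness, periodicity or limiting rate. In section \ref{sec:periodic} we use it to find the optimal clock-free growth rate for periodic intensities. We determine the gain over \citet{LK} up to constants at every traffic level and effect size, and to first order on either side of a threshold at a swing of one event.

In section \ref{sec:power} we turn to power one, where a fourth-power integral test takes the place of the usual square integrability. In section \ref{sec:application} we apply these results to a fading effect under growing or shrinking traffic and obtain the complete phase diagram, including its boundary.

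\subsection{Related Literature}
The word is the two-sample rank order. Its likelihood ratio was studied by \citet{BS} and \citet{SS}. \citet{Hajek} proved that ranks attain the best exact Bahadur slope, and \citet{BvZ} computed second-order deficiencies of rank tests. Those results concern fixed or contiguous alternatives, for which the swing grows with the sample size. In continuous monitoring the sample grows because more periods are observed, and the swing stays bounded. We show that ranks then lose a positive fraction of the evidence, possibly almost all of it. Later work on event streams \citep{LK26} treats delayed outcomes and does not address this question.

Some of our ingredients are classical. The universal $e$-process in theorem \ref{thm:rates} is the coding construction of \citet{RA}. The $e$-process in theorem \ref{thm:fourth} is a weighted form of the runs test of \citet{WW}. Tests of that kind are known to need effects of size $n^{-1/4}$ \citep{HR}; our converse shows that, for the alternatives considered here, no function of the ranks does better. Lemma \ref{lem:budget} is an analogue, for exponential steps, of de Bruijn's identity and of the entropy balance for diffusion filters of \citet{MWZ}. Singularity of coin tosses with a hidden bias was studied, for biases placed at renewal times, by \citet{HK} and \citet{LPP}, who also use zero--one laws like lemma \ref{lem:dichotomy}. Theorem \ref{thm:minimax} is a counterpart of the invariance theorem of \citet{PO}, whose local compactness assumption excludes time changes.

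\section{Clock-Free $e$-Processes}
\label{sec:setup}
Consider independent Poisson processes on $[0,\infty)$ with intensities $\lambda^A,\lambda^B$ and cumulative intensities $\Lambda^A,\Lambda^B$. Assume that $\Lambda=\Lambda^A+\Lambda^B$ tends to infinity. Let $T_1<T_2<\cdots$ be the pooled timestamps and $N(t)$ their counting process. Put $Y_i=1$ if arrival $i$ comes from $B$ and $Y_i=0$ otherwise. Define the \emph{share} $p$ by
\[
\Lambda^B(t)=\int_0^{\Lambda(t)}p(s)\,ds,
\]
so that $p(\Lambda(t))=\lambda^B(t)/(\lambda^A(t)+\lambda^B(t))$. Put $S_0=0$ and $S_i=\Lambda(T_i)$. Then $(S_i)_{i\ge1}$ is a unit-rate Poisson process, and given this process the $Y_i$ are independent $\mathrm{Bernoulli}(p(S_i))$ \citep{Kingman}. Throughout, the ratio of the intensities is bounded:
\begin{equation}
\label{eq:w}
p(s)(1-p(s))\ge w>0\qquad\text{for all }s.
\end{equation}

Write $Q$ for the law of $(Y_i)$ and $P$ for fair coin tossing, which is that law under $H_0$. An $e$-process is a nonnegative adapted process whose expectation at any finite stopping time is at most one under $H_0$. We call it \emph{clock-free} if its value at time $t$ is a function of the word $Y_{1:N(t)}$ alone. An example is $Z_{N(t)}$, where $Z_n=dQ_n/dP_n$ is the likelihood ratio of the first $n$ labels.

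Let $\kl(x\|y)$ be the Kullback--Leibler divergence between Bernoulli laws, and set
\[
D_n^q=D_{KL}\big(Q_n\,\|\,\mathrm{Bernoulli}(q)^{\otimes n}\big),\qquad I_n=I(Y_{1:n};S_{1:n}).
\]
The chain rule gives
\begin{equation}
\label{eq:chain}
\sum_{i=1}^n\E\kl(p(S_i)\|q)=D_n^q+I_n .
\end{equation}
The left side is the evidence in the full log against the constant share $q$. The word keeps $D_n^q$, and $I_n$ is lost with the timestamps.

Call two pairs of intensities \emph{retimings} of each other if they have the same share function.

\begin{theorem}
\label{thm:minimax}
Let $X$ range over nonnegative functions of $(T_{1:n},Y_{1:n})$ with expectation at most one under $H_0$. For every share $p$,
\[
\max_X\ \inf_{\text{retimings}}\ \E\log X=D_n^{1/2},
\]
and the maximum is attained by $Z_n$.
\end{theorem}

Upper bounds on $D_n^{1/2}$ therefore limit the worst-case growth \citep{GHK} of every $e$-variable, including those that read the clock.

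\section{The Swing Inequality}
\label{sec:swing}
Fix $q$ with $q(1-q)\ge w$. Let
\[
m=p-q,\qquad \Delta(s)=\int_0^s m(u)\,du,\qquad \delta=\sup\Delta-\inf\Delta .
\]
In calendar time, $\Delta(\Lambda(t))=\Lambda^B(t)-q\Lambda(t)$. The \emph{swing} $\delta$ is thus measured in events.

\begin{theorem}
\label{thm:swing}
For every measurable share satisfying \eqref{eq:w} and every $n\ge1$,
\begin{align}
D_n^q&\le\frac{\min(\delta^2,3\delta)}{4w}\Big(I_n+\tfrac12\log n+3\Big),\label{eq:swing}\\
D_n^q&\le C_w\,\delta^2\,(n\delta^2+\log n+1),\label{eq:swing4}
\end{align}
where $C_w$ depends only on $w$.
\end{theorem}

The idea is that predicting the next label requires knowing where one is in time. Each exponential gap erases part of that knowledge, and the labels can restore at most $I_n$ nats of it in total. By \eqref{eq:chain} and \eqref{eq:swing}, when $\delta$ is small the word keeps at most a fraction $O(\delta^2)$ of the evidence, up to the logarithmic term. Theorem \ref{thm:main} shows that each of the powers $\delta$, $\delta^2$ and $\delta^4$ is attained.

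\section{Optimal Growth Rates for Periodic Intensities}
\label{sec:periodic}
Suppose both intensities have period one, and let $\nu=\Lambda(1)$. Then $p$ has period $\nu$. Let $\bar p$ be its mean and take $q=\bar p$. The \emph{growth rate} of an $e$-process is $\liminf_{t\to\infty}t^{-1}\log E(t)$. Define
\[
r_{\rm count}=\nu\kl(\bar p\|\tfrac12),\qquad
r_{\rm order}=\nu\lim_{n\to\infty}\frac{D_n^{1/2}}{n},\qquad
r_{\rm clock}=\int_0^\nu\kl(p(s)\|\tfrac12)\,ds .
\]
The first is the rate found by \citet{LK}. The next theorem, which follows from standard arguments, gives the meaning of the other two.

\begin{theorem}
\label{thm:rates}
The limit defining $r_{\rm order}$ exists. The largest almost sure growth rate is $r_{\rm clock}$ among all $e$-processes and $r_{\rm order}$ among clock-free ones. The latter is attained for all periodic pairs at once by
\[
E^*(t)=\sum_{k\ge0}2^{-k-1}\prod_{x\in\{0,1\}^k}2^{n_{x0}+n_{x1}}B(n_{x0}+1,n_{x1}+1),
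\]
where $n_{xy}$ counts occurrences of the block $xy$ in $Y_{1:N(t)}$ and $B$ is the beta function.
\end{theorem}

We study the gain from the order and the remaining value of the clock,
\[
G=r_{\rm order}-r_{\rm count},\qquad V=r_{\rm clock}-r_{\rm order}.
\]
Their sum is explicit, but each involves the entropy rate of a hidden Markov process. Expand $m(s)=\sum_{j\ne0}m_je^{\ii\omega_js}$ with $\omega_j=2\pi j/\nu$. The stationary autocovariances of the labels are
\[
c_k=\sum_{j\ne0}|m_j|^2(1-\ii\omega_j)^{-k},\qquad k\ge1 .
\]

\begin{theorem}
\label{thm:bounds}
For every periodic pair satisfying \eqref{eq:w},
\begin{equation}
\label{eq:G}
\frac{2\nu\sum_kc_k^2}{\bar p(1-\bar p)+2\sum_k|c_k|}\ \le\ G\ \le\ \min\Big\{\frac{\min(\delta^2,3\delta)}{4w}\,V,\ C_w\nu\delta^4\Big\},
\end{equation}
where
\begin{equation}
\label{eq:ck}
\sum_kc_k^2=\sum_{j,l\ne0}\frac{|m_j|^2|m_l|^2\,\omega_j\omega_l}{\omega_j^2\omega_l^2+(\omega_j-\omega_l)^2}\ \ge\ \sum_{j\ne0}\frac{4|m_j|^4}{\omega_j^2(\omega_j^2+4)} .
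\end{equation}
If $p$ is absolutely continuous, then also
\begin{equation}
\label{eq:V}
V^2\le\frac{\nu}{w}\int_0^\nu p'(s)^2\,ds .
\end{equation}
\end{theorem}

These bounds match for every fixed shape. Fix $\bar p$ and a measurable $1$-periodic function $g$ with mean zero, not almost everywhere zero, such that $\bar p+g$ is bounded away from $0$ and $1$. Consider
\[
p(s)=\bar p+\epsilon\,g(s/\nu),\qquad 0<\epsilon\le1,\quad \nu>0 .
\]
The swing is a fixed multiple of $\epsilon\nu$, and $G+V\asymp\epsilon^2\nu$. Here and in the next theorem, implied constants depend only on $\bar p$ and $g$.

\begin{theorem}
\label{thm:main}
Uniformly over $0<\epsilon\le1$ and $\nu>0$,
\begin{equation}
\label{eq:main}
G\asymp\min\big(\epsilon^2\nu,\ \epsilon^4\nu^3,\ \epsilon^4\nu^5\big).
\end{equation}
If $g$ is Lipschitz, then the following also hold.
\begin{enumerate}
\item[(a)] $V\asymp\min(\epsilon^2\nu,\epsilon)$. In particular $G/V\asymp\min(\delta,\delta^2)$ for $\nu\ge1$.
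\item[(b)] As $\epsilon\nu\to\infty$, $\;G=(r_{\rm clock}-r_{\rm count})\big(1-O(1/(\epsilon\nu))\big)$.
\item[(c)] As $\epsilon+\epsilon\nu\to0$,
\[
G=\frac{\nu\sum_kc_k^2}{2\bar p^2(1-\bar p)^2}\,\big(1+O(\epsilon+\epsilon\nu)\big).
\]
\end{enumerate}
\end{theorem}

The threshold $\delta\asymp1$ lies far below the noise level $\sqrt\nu$ of the counts in one period. Heuristically, counting arrivals keeps track of the phase for about $\nu^2$ arrivals. These carry about $\epsilon^2\nu^2$ nats, which suffices to renew the estimate of the phase once $\epsilon\nu$ exceeds one.

\begin{example}
Let $p(s)=\frac12+\epsilon\cos(2\pi s/\nu)$. Then $r_{\rm count}=0$ and $\delta=\epsilon\nu/\pi$. As $\epsilon+\epsilon\nu\to0$,
\[
r_{\rm clock}\sim\epsilon^2\nu,\qquad r_{\rm order}\sim\frac{\epsilon^4\nu^5}{4\pi^2(\pi^2+\nu^2)} .
\]
Take $\epsilon=0.01$. With $30$ arrivals per day, \eqref{eq:G} shows that every clock-free $e$-process achieves less than $1\%$ of $r_{\rm clock}$. With $30{,}000$ arrivals per day, $r_{\rm clock}\ge3$ while \eqref{eq:V} gives $V<0.09$, so $E^*$ achieves more than $97\%$.
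\end{example}

\subsection{Comparisons to Other Methods}
By \eqref{eq:G} and \eqref{eq:ck}, if $p$ is not almost everywhere constant then
\[
r_{\rm count}<r_{\rm order}<r_{\rm clock}.
\]
The $e$-processes of \citet{LK} and \citet{LM} therefore have the optimal clock-free rate exactly when the intensities are proportional. In every other periodic case $E^*$ grows strictly faster on the same data, including cases with equal average intensities, where their rate is zero. On the other hand, when the swing is small, all but a fraction $O(\delta^2)$ of the evidence they miss is out of reach of every clock-free method.

\section{Tests of Power One}
\label{sec:power}
We now drop periodicity and take $q=\frac12$, so that $\Delta(\Lambda(t))=\frac12(\Lambda^B(t)-\Lambda^A(t))$. By lemma \ref{lem:dichotomy}, exactly one of the following holds.
\begin{itemize}
\item The pair is \emph{visible}: $Q\perp P$. Then $Z_{N(t)}\to\infty$ almost surely, which gives a clock-free test of power one at every level.
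\item The pair is \emph{invisible}: $Q$ and $P$ are equivalent. Then no test based on the word has level below one and power one.
\end{itemize}
With timestamps, power one is possible if and only if $\int m^2=\infty$, by the Hellinger criterion for singularity of Poisson laws \citep{Brown}. For the word, put
\[
\delta(s)=\sup_{x,y\ge s}|\Delta(x)-\Delta(y)|,\qquad a(s)=\sup_{x\ge s}|m(x)|,\qquad \sigma_i=2Y_i-1 .
\]

\begin{theorem}
\label{thm:fourth}
(a) The pair is invisible if
\[
\int_0^\infty\delta(s)^4\,ds<\infty\qquad\text{or}\qquad\int_0^\infty\delta(s)^2\Big(a(s)^2+\frac1{1+s}\Big)ds<\infty .
\]
(b) Let $u>0$ be nonincreasing with $\int_0^\infty u^4=\infty$, and put $\theta(s)=u(s)^2/\big(2u(0)^2+\int_0^su^4\big)$. Then
\[
E^R(t)=\prod_{i=0}^{N(t)-2}\big(1+\theta(i/2)\,\sigma_{i+1}\sigma_{i+2}\big)
\]
is a clock-free $e$-process. It tends to infinity almost surely whenever, for some $c,L>0$ and all large $s$, the standard deviation of $\Delta$ at a uniform point of $[s,s+L]$ is at least $c\,u(s)$.
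\end{theorem}

So if $\Lambda^B-\Lambda^A$ oscillates locally with an amplitude comparable to $\delta(s)$, the pair is visible if and only if $\int\delta^4=\infty$. The process $E^R$ simply bets that the next label repeats the last. This works because of the identity \eqref{eq:repeat}: for deterministic intensities, a repeat always has probability at least one half.

\section{Application: A Fading Effect in an A/B Test}
\label{sec:application}
Traffic grows as users enrol and shrinks as they leave, while the effect of a change may wear off. Let $g$ be measurable and $1$-periodic with mean zero, not almost everywhere zero, with $\sup|g|<1$. For $\beta>-1$ and $\gamma\ge0$, let
\begin{equation}
\label{eq:fading}
\lambda^B(t),\ \lambda^A(t)=\frac{1+\beta}{2}\,t^\beta\big(1\pm(1+t)^{-\gamma}g(t)\big).
\end{equation}
With timestamps, power one is possible if and only if $4\gamma\le2+2\beta$.

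\begin{theorem}
\label{thm:phase}
The pair \eqref{eq:fading} is visible if
\[
4\gamma\le\min(2+2\beta,\ 1+3\beta,\ 1+5\beta),
\]
and invisible otherwise.
\end{theorem}

The word has the same detection boundary as the full log exactly when traffic grows at least linearly. Under constant traffic, effects with $\frac14<\gamma\le\frac12$ can be detected with probability one only by reading the clock. If $\beta<-\frac15$, even an effect that never fades is invisible, although infinitely many events are observed.

\section{Conclusion}
We measured the evidence that remains when the timestamps of two Poisson streams are erased. For a smooth periodic effect, the order retains almost none of the evidence beyond the counts when the swing is well below one event, and almost all of it when the swing is well above. The same entropy argument gives sharp conditions for power one. We have not found the exact constant in the crossover $\epsilon\nu\asymp1$, nor a necessary and sufficient condition for visibility that covers every share function.

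\begin{thebibliography}{99}
\bibitem[Berk and Savage(1968)]{BS} Berk, R. H. and Savage, I. R. (1968). The information in a rank-order and the stopping time of some associated SPRT's. \emph{Ann. Math. Statist.} 39.
\bibitem[Bickel and van Zwet(1978)]{BvZ} Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distributionfree tests in the two-sample problem. \emph{Ann. Statist.} 6, 937--1004.
\bibitem[Brown(1971)]{Brown} Brown, M. (1971). Discrimination of Poisson processes. \emph{Ann. Math. Statist.} 42.
\bibitem[Gr\"unwald et al.(2024)]{GHK} Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. \emph{J. R. Stat. Soc. B} 86.
\bibitem[H\'ajek(1974)]{Hajek} H\'ajek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. \emph{Ann. Statist.} 2, 75--83.
\bibitem[Harris and Keane(1997)]{HK} Harris, M. and Keane, M. (1997). Random coin tossing. \emph{Probab. Theory Related Fields} 109.
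\bibitem[Holst and Rao(1980)]{HR} Holst, L. and Rao, J. S. (1980). Asymptotic theory for some families of two-sample nonparametric statistics. \emph{Sankhy\=a A} 42.
\bibitem[Jakobsen et al.(2016)]{JSC} Jakobsen, S. K., S\o rensen, T. B. and Conitzer, V. (2016). Timeability of extensive-form games. \emph{ITCS}. arXiv:1502.03430.
\bibitem[Kingman(1993)]{Kingman} Kingman, J. F. C. (1993). \emph{Poisson Processes}. Oxford University Press.
\bibitem[Levin et al.(2001)]{LPP} Levin, D. A., Pemantle, R. and Peres, Y. (2001). A phase transition in random coin tossing. \emph{Ann. Probab.} 29.
\bibitem[Lindon and Kallus(2024)]{LK} Lindon, M. and Kallus, N. (2024). Anytime-valid continuous-time confidence processes for inhomogeneous Poisson processes. arXiv:2410.09282.
\bibitem[Lindon and Kallus(2026)]{LK26} Lindon, M. and Kallus, N. (2026). Design-based anytime-valid inference for randomized experiments with delayed outcomes and staggered entry. arXiv:2603.25971.
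\bibitem[Lindon and Malek(2022)]{LM} Lindon, M. and Malek, A. (2022). Anytime-valid inference for multinomial count data. \emph{NeurIPS}. arXiv:2011.03567.
\bibitem[Mayer-Wolf and Zakai(1984)]{MWZ} Mayer-Wolf, E. and Zakai, M. (1984). On a formula relating the Shannon information to the Fisher information for the filtering problem. In \emph{Filtering and Control of Random Processes}. Springer.
\bibitem[P\'erez-Ortiz et al.(2024)]{PO} P\'erez-Ortiz, M. F., Lardy, T., de Heide, R. and Gr\"unwald, P. (2024). E-statistics, group invariance and anytime-valid testing. \emph{Ann. Statist.} 52.
\bibitem[Ryabko and Astola(2006)]{RA} Ryabko, B. and Astola, J. (2006). Universal codes as a basis for time series testing. \emph{Statist. Methodol.} 3.
\bibitem[Savage and Sethuraman(1972)]{SS} Savage, I. R. and Sethuraman, J. (1972). Asymptotic distribution of the log likelihood ratio based on ranks in the two sample problem. \emph{Proc. Sixth Berkeley Symp.} 1, 437--458.
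\bibitem[Wald and Wolfowitz(1940)]{WW} Wald, A. and Wolfowitz, J. (1940). On a test whether two samples are from the same population. \emph{Ann. Math. Statist.} 11.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Useful lemmas}
Let $K\psi(s)=\int_s^\infty e^{s-x}\psi(x)\,dx$ be the transition operator of $(S_i)$. For bounded $\psi$ and Lipschitz $\Psi$,
\begin{equation}
\label{eq:K}
(K\psi)'=K\psi-\psi\ \text{ a.e.},\qquad K(\Psi')=K\Psi-\Psi .
\end{equation}
If $x(1-x)\ge w$ and $y(1-y)\ge w$, Taylor's theorem gives
\begin{equation}
\label{eq:kl}
2(x-y)^2\le\kl(x\|y)\le(x-y)^2/(2w).
\end{equation}
Let $\Y_i=\sigma(Y_{1:i})$ and $\hat m_i=\E[Y_{i+1}\mid\Y_i]-q=\E[m(S_{i+1})\mid\Y_i]$. The chain rule and \eqref{eq:kl} give
\begin{equation}
\label{eq:basic}
D_n^q\le\frac1{2w}\sum_{i=0}^{n-1}\E\hat m_i^2,\qquad I_n=\sum_{i=1}^nI(Y_i;S_i\mid\Y_{i-1}).
\end{equation}
For $i\ge1$ and $j\ge0$, let $\pi_{i,j}$ be the conditional density of $S_{i+j}$ given $\Y_i$. For $j\ge1$ put $e_{i,j}=D_{KL}(\pi_{i,j-1}\|\pi_{i,j})$.

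\begin{lemma}
\label{lem:budget}
For all $n,j\ge1$,
\[
\sum_{i=1}^n\E e_{i,j}\le\sum_{i=1}^nI(Y_i;S_{i+j-1}\mid\Y_{i-1})+\tfrac12\log(n+j)+\tfrac12 .
\]
\end{lemma}
\begin{proof}
Write $\pi=\pi_{i,j-1}$ and $f=\pi_{i,j}$, and let $h$ denote differential entropy. Since $f$ is the convolution of $\pi$ with the standard exponential density, $\pi=f+f'$. By \eqref{eq:w}, each of $\pi$ and $f$ lies between two positive multiples of a gamma density, of shape at least $2$ in the case of $f$. Hence the integrals below converge absolutely, and $\int f'\log f=[f\log f-f]_0^\infty=0$. Therefore
\[
e_{i,j}=-h(\pi)-\int(f+f')\log f=h(f)-h(\pi).
\]
Taking expectations,
\[
\E e_{i,j}=h(S_{i+j}\mid\Y_i)-h(S_{i+j-1}\mid\Y_{i-1})+I(Y_i;S_{i+j-1}\mid\Y_{i-1}).
\]
The entropies telescope to $h(S_{n+j}\mid\Y_n)-h(S_j)$. This is at most $\frac12\log(2\pi e(n+j))-1$, because $\Var S_{n+j}=n+j$ and $h(S_j)\ge h(S_1)=1$. Finally, $\frac12\log(2\pi e)<\frac32$.
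\end{proof}

\begin{lemma}
\label{lem:predict}
Let $\psi$ be bounded, with a primitive $\Psi$ of oscillation $d$. For $i,j\ge1$,
\[
\E[\psi(S_{i+j})\mid\Y_i]=\int\Psi\,(\pi_{i,j}-\pi_{i,j-1}),\qquad \big|\E[\psi(S_{i+j})\mid\Y_i]\big|\le d\sqrt{e_{i,j}/2}.
\]
\end{lemma}
\begin{proof}
Integrate the second identity of \eqref{eq:K} against $\pi_{i,j-1}$, and apply Pinsker's inequality.
\end{proof}

Let $F=Km=K\Delta-\Delta$, and define $\delta(s)$ as in section \ref{sec:power}, for the current $q$. Then $|F(s)|\le\delta(s)$, so $|\hat m_i|\le\delta$ for every $i\ge0$. By \eqref{eq:K}, $m=F-F'$ and hence $mF=F^2-\frac12(F^2)'$. Applying $K$ and using \eqref{eq:K} again,
\begin{equation}
\label{eq:repeat}
R:=K(mF)=\tfrac12\big(F^2+K(F^2)\big).
\end{equation}
Note that $R(S_i)$ is the conditional expectation of $(Y_{i+1}-q)(Y_{i+2}-q)$ given $(S_{0:i},Y_{1:i})$.

\begin{lemma}
\label{lem:three}
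For $i\ge1$,
\begin{align}
I(Y_i;S_{i+2}\mid\Y_{i-1})&\le w^{-1}\,\E\,\delta(S_{i-1})^2,\label{eq:three1}\\
|\hat m_{i+2}|&\le w^{-2}\Big(\big|\E[m(S_{i+3})\mid\Y_i]\big|+3\,\E[\delta(S_i)^2\mid\Y_i]\Big).\label{eq:three2}
\end{align}
\end{lemma}
\begin{proof}
Condition on $\Y_{i-1}$, $S_{i-1}=s$ and $S_{i+2}=s+\Gamma$. Then $S_i-s$ has density $2(\Gamma-x)/\Gamma^2$ on $[0,\Gamma]$. Integrating by parts, the conditional mean of $Y_i-q$ is
\[
\mu=\frac2{\Gamma^2}\int_0^\Gamma\big(\Delta(s+x)-\Delta(s)\big)dx,\qquad\text{so}\quad|\mu|\le\frac{2\delta(s)}{\Gamma}.
\]
The left side of \eqref{eq:three1} is at most $I(Y_i;S_{i-1},S_{i+2},Y_{1:i-1})\le\E\kl(q+\mu\|q)$. The variable $\Gamma$ is gamma with shape $3$ and independent of $S_{i-1}$, and $\E\Gamma^{-2}=\frac12$. Now \eqref{eq:kl} gives \eqref{eq:three1}.

Put $X_k=Y_{i+k}-q$. Each value of $(Y_{i+1},Y_{i+2})$ has probability at least $w^2$ given $\Y_i$. Its indicator is a linear combination of $1,X_1,X_2,X_1X_2$ with coefficients in $[-1,1]$. So $w^2|\hat m_{i+2}|$ is at most the sum of the absolute conditional means, given $\Y_i$, of $X_3$, $X_2X_3$, $X_1X_2X_3$ and $X_1X_3$.

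Given also $S_i=s$, the last three means are $KR(s)$, $K(mR)(s)$ and $K(mKF)(s)$. The first two have modulus at most $\delta(s)^2$ by \eqref{eq:repeat}. For the third, integration by parts and $KF-(KF)'=F$ give
\[
K(mKF)(s)=\int_s^\infty e^{s-x}\big(\Delta(x)-\Delta(s)\big)F(x)\,dx,
\]
which also has modulus at most $\delta(s)^2$.
\end{proof}

\begin{lemma}
\label{lem:dichotomy}
Either $Z_n\to\infty$ $Q$-almost surely and $Q\perp P$, or $Q$ and $P$ are equivalent. The second case holds if $\sup_nD_n^{1/2}<\infty$.
\end{lemma}
\begin{proof}
Let $Z_\infty=\limsup Z_n$. It is a limit almost surely under both laws, and $dQ=Z_\infty\,dP+1\{Z_\infty=\infty\}\,dQ$. Changing one label multiplies each $Z_n$ by a factor in $[w,1/w]$. So $\{Z_\infty=\infty\}$ and $\{Z_\infty>0\}$ are tail events of the labels.

Under $Q$, write $Y_i=1\{U_i\le p(S_i)\}$ with independent uniform $U_i$. A finite permutation of the i.i.d.\ pairs $(S_i-S_{i-1},U_i)$ changes finitely many labels. By the Hewitt--Savage law, $Q(Z_\infty=\infty)\in\{0,1\}$. The value $1$ gives the first case. The value $0$ gives $Q\ll P$, so $P(Z_\infty>0)$ is positive, and it equals $1$ by Kolmogorov's law. Finally, bounded divergence makes $(Z_n)$ uniformly integrable under $P$, so that $Q\ll P$.
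\end{proof}

\subsection{Proofs for sections \ref{sec:setup} and \ref{sec:swing}}
\subsubsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
Every retiming gives $\E\log Z_n=D_n^{1/2}$. For the converse we use the following result, stated as theorem 10 in the arXiv version of \citet{JSC}. For any $M>n$ and $\eta>0$ there are bounded random integers $1\le x_1<\dots<x_M$ such that the laws of any two subvectors of length $n$ are within $\eta$ in total variation.

Take $M=\lceil\eta^{-2}\rceil$, with $x$ independent of $(S,Y)$. Retime so that the total intensity is $\eta$ on each $[x_j,x_j+1)$, zero elsewhere on $[0,x_M+1)$, and one afterwards. Write $S_i/\eta=J_i-1+U_i$ with $J_i$ an integer and $U_i\in[0,1)$.

As $\eta\to0$, with probability tending to one we have $J_1<\dots<J_n\le M$, and then $T_i=x_{J_i}+U_i$. So $(Y_{1:n},T_{1:n})$ is within $o(1)$ in total variation of $(Y_{1:n},(x_i+U_i)_{i\le n})$. Given any value of $Y_{1:n}$, the vector $S_{1:n}$ has a density, which is the $L^1$ limit of its averages over grid cubes of side $\eta$. Hence the conditional law of $U_{1:n}$ tends to the uniform law in total variation. The conditional laws of $T_{1:n}$ given the finitely many words are therefore within $o(1)$ of one another, and $I(Y_{1:n};T_{1:n})\to0$.

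Let $\bar Q$ be the law of the data averaged over $x$. Let $\bar P$ be the same average of the null laws with the same total intensities. The timestamps have the same law under both, so
\[
D_{KL}(\bar Q\|\bar P)=D_n^{1/2}+I(Y_{1:n};T_{1:n}).
\]
Since $\E_{\bar P}X\le1$, we have $\inf\E\log X\le\E_{\bar Q}\log X\le D_{KL}(\bar Q\|\bar P)$. Let $\eta\to0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:swing}}
\begin{proof}
Assume $\delta<\infty$ and put $J=I_n+\frac12\log n+\frac12$. By lemma \ref{lem:budget} and \eqref{eq:basic}, $\sum_{i=1}^{n-1}\E e_{i,1}\le J$. Lemma \ref{lem:predict} gives $\hat m_i^2\le\delta^2e_{i,1}/2$ for $i\ge1$, and $\hat m_0^2\le\delta^2$. Thus
\begin{equation}
\label{eq:s1}
\sum_{i=0}^{n-1}\E\hat m_i^2\le\tfrac12\delta^2(J+2).
\end{equation}

For the bound linear in $\delta$, subtract a constant from $\Delta$ so that $|\Delta|\le\delta/2$. With $f=\pi_{i,1}$ and $\pi=\pi_{i,0}$, the identity in lemma \ref{lem:predict} gives
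\[
\hat m_i^2=\int\Delta\,(\hat m_i-m)(f-\pi)+\int\Delta\,m\,(f-\pi).
\]
The second integral has expectation $\E(\Delta m)(S_{i+1})-\E(\Delta m)(S_i)$. These terms telescope to at most $\delta$.

For the first integral, use $|\hat m_i-m|\le1$ together with
\[
|f-\pi|\le2\sqrt f\,\big|\sqrt f-\sqrt\pi\big|+\big(\sqrt f-\sqrt\pi\big)^2,\qquad\int\big(\sqrt f-\sqrt\pi\big)^2\le e_{i,1}.
\]
By Cauchy--Schwarz it is at most $\frac\delta2(2\sqrt{v_ie_{i,1}}+e_{i,1})$, where $v_i=\int(m-\hat m_i)^2f$. By \eqref{eq:kl}, $2\E v_i\le I(Y_{i+1};S_{i+1}\mid\Y_i)$, so $\sum_{i=1}^{n-1}\E v_i\le J/2$. Also $\hat m_0^2\le\delta$. A second use of Cauchy--Schwarz gives
\begin{equation}
\label{eq:s2}
\sum_{i=0}^{n-1}\E\hat m_i^2\le\tfrac12(\sqrt2+1)\delta J+2\delta\le\tfrac32\delta(J+2).
\end{equation}
Now \eqref{eq:swing} follows from \eqref{eq:basic}, \eqref{eq:s1} and \eqref{eq:s2}.

For \eqref{eq:swing4}, lemma \ref{lem:predict} and \eqref{eq:three2} give $\hat m_{i+2}^2\le w^{-4}(\delta^2e_{i,3}+18\delta^4)$ for $i\ge1$. Lemma \ref{lem:budget} and \eqref{eq:three1} give
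\[
\sum_{i=1}^n\E e_{i,3}\le n\delta^2/w+\tfrac12\log(n+3)+\tfrac12 .
\]
Bound each of $\hat m_0^2,\hat m_1^2,\hat m_2^2$ by $\delta^2$ and apply \eqref{eq:basic}.
\end{proof}

\subsection{Proofs for section \ref{sec:periodic}}
\subsubsection{Proof of Theorem \ref{thm:rates}}
\begin{proof}
The chain $S_i\bmod\nu$ has a transition density bounded above and away from zero, and the uniform law is invariant. Taking $S_0$ uniform on $[0,\nu)$ therefore gives a stationary ergodic version of the labels. Its law and $Q$ have bounded densities with respect to each other. Let $\bar H$ be its entropy rate. By the Shannon--McMillan--Breiman theorem, $n^{-1}\log Z_n\to\log2-\bar H$ almost surely and in $L^1(Q)$. So $r_{\rm order}=\nu(\log2-\bar H)$. Since $S_i\bmod\nu$ tends to the uniform law in total variation, \eqref{eq:chain} also yields
\begin{equation}
\label{eq:GV}
G=\nu\lim_n D_n^{\bar p}/n,\qquad V=\nu\lim_n I_n/n,
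\end{equation}
and these limits are the same for the stationary version.

If $E$ is clock-free, then $\E_Q[E(T_n)/Z_n]\le1$. By Markov's inequality and Borel--Cantelli, $E(T_n)\le n^2Z_n$ eventually. Since $n/T_n\to\nu$, the growth rate is at most $r_{\rm order}$.

For general $E$, replace $Z_n$ by $\prod_{i\le n}2p(S_i)^{Y_i}(1-p(S_i))^{1-Y_i}$. As a function of the timestamps and labels, this is the likelihood ratio against the null with the same total intensity. It is a martingale under every null, and it grows at rate $r_{\rm clock}$ by the ergodic theorem.

Each product in $E^*$ is a mixture likelihood ratio against fair coins, so $E^*$ is an $e$-process. By the ergodic theorem and Stirling's formula, the $k$th product grows at rate $\nu(\log2-H(Y_{k+1}\mid Y_{1:k}))$, with the entropy taken in the stationary version. This increases to $r_{\rm order}$ as $k\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:bounds}}
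\begin{proof}
The upper bounds in \eqref{eq:G} follow from theorem \ref{thm:swing} and \eqref{eq:GV}.

For the lower bound, extend the stationary labels to negative indices. Since $K$ multiplies $e^{\ii\omega s}$ by $(1-\ii\omega)^{-1}$, we have $\Cov(Y_0,Y_k)=\nu^{-1}\int_0^\nu mK^km=c_k$. Let $\hat p=\E[Y_0\mid Y_{-1},Y_{-2},\dots]$ and $U=\sum_{k\ge1}c_kY_{-k}$. Then
\[
G/\nu=\E\kl(\hat p\|\bar p)\ge2\Var\hat p,\qquad \Cov(\hat p,U)=\sum_kc_k^2 .
\]
Moreover $\Var U\le(\bar p(1-\bar p)+2\sum_k|c_k|)\sum_kc_k^2$. Cauchy--Schwarz gives the bound.

The $c_k$ are real, so summing geometric series gives
\[
\sum_kc_k^2=\sum_{j,l\ne0}|m_j|^2|m_l|^2\,\mathrm{Re}\,\frac1{(1-\ii\omega_j)(1+\ii\omega_l)-1},
\]
which is the equality in \eqref{eq:ck}. When $jl>0$, the terms $(j,l)$ and $(j,-l)$ have a nonnegative sum. Keeping only the pairs with $l=j$ gives the inequality.

For \eqref{eq:V}, use the stationary version. Fix $v>0$ and independent standard normals $\xi_i$. Set $W_0=\hat S_0=S_0+\sqrt v\,\xi_0$ and, for $i\ge1$,
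\[
W_i=S_i+\sqrt{v(v+1)}\,\xi_i,\qquad \hat S_i=\hat S_{i-1}+1+\frac{W_i-\hat S_{i-1}-1}{v+1}.
\]
By induction, $S_i-\hat S_i$ has mean zero and variance $v$, and $W_i-\hat S_{i-1}-1$ has variance $(v+1)^2$. The Gaussian bound on entropy gives
\[
I(Y_{1:n};W_{0:n})\le I(S_{0:n};W_{0:n})\le O(1)+\tfrac n2\log(1+1/v).
\]
Since $H(Y_{1:n})\le I(Y_{1:n};W_{0:n})+\sum_iH(Y_i\mid\hat S_i)$, it follows that
\[
I_n\le O(1)+\frac n{2v}+\sum_{i=1}^n\E\kl\big(p(S_i)\|p(\hat S_i)\big).
\]
The error $S_i-\hat S_i$ is a function of the gaps and the $\xi$'s, so $S_i\bmod\nu$ is uniform and independent of it. By \eqref{eq:kl}, each summand is at most $\frac v{2w\nu}\int_0^\nu p'^2$. Thus $V\le\frac\nu{2v}+\frac v{2w}\int_0^\nu p'^2$. Optimize over $v$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
One value of $w$ serves for all $\epsilon$ and $\nu$. By \eqref{eq:kl}, $G+V=\int_0^\nu\kl(p\|\bar p)\asymp\epsilon^2\nu$. With $\delta\asymp\epsilon\nu$, the upper bound in \eqref{eq:main} follows from \eqref{eq:G}. Keeping one nonzero Fourier coefficient in \eqref{eq:ck}, and using $|c_k|\le C\epsilon^2(1+\omega_1^2)^{-k/2}$, we get
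\begin{equation}
\label{eq:cc}
\sum_kc_k^2\ge\frac{c\,\epsilon^4\nu^4}{1+\nu^2},\qquad\sum_k|c_k|\le C\epsilon^2(\nu+\nu^2).
\end{equation}
By \eqref{eq:G}, $G\ge c\epsilon^4\nu^5$ for $\nu\le1$ and $G\ge c\epsilon^4\nu^3/(1+\epsilon^2\nu^2)$ for $\nu\ge1$. This proves \eqref{eq:main}.

Now let $g$ be Lipschitz. Then \eqref{eq:V} gives $V\le C\epsilon$, and \eqref{eq:G} gives $V\ge(G+V)/(1+C\delta)$. These prove (a) and (b).

For (c), put $C_{i,k}=\Cov\big(m(S_{i+1}),K^km(S_{i+1})\mid\Y_i\big)$ and $\hat p_i=\bar p+\hat m_i$. For $0\le i<n$, the martingale $\E[m(S_{n+1})\mid\Y_i]$ has increment
\[
\frac{C_{i,n-i}\,(Y_{i+1}-\hat p_i)}{\hat p_i(1-\hat p_i)}
\]
from $i$ to $i+1$. Hence
\begin{equation}
\label{eq:innov}
\E\hat m_n^2=\big(K^{n+1}m(0)\big)^2+\sum_{i=0}^{n-1}\E\frac{C_{i,n-i}^2}{\hat p_i(1-\hat p_i)} .
\end{equation}
The Fourier series of $g$ converges absolutely, so $\|K^km\|_\infty\le C\epsilon(1+\omega_1^2)^{-k/2}$. Thus $\sum_{k\ge1}\|K^km\|_\infty^2\le C\epsilon^2\nu^2$, and the first term and the term $i=0$ in \eqref{eq:innov} vanish as $n\to\infty$.

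For $\nu$-periodic $\psi$ with mean $\bar\psi$, a primitive of $\psi-\bar\psi$ has oscillation at most $\nu\|\psi\|_\infty$. Applying lemma \ref{lem:predict} to $mK^km-c_k$ and to $m$ gives, for $i\ge1$,
\[
|C_{i,k}-c_k|\le2\nu\|m\|_\infty\|K^km\|_\infty\sqrt{e_{i,1}/2}.
\]
By lemma \ref{lem:budget}, $\limsup_N N^{-1}\sum_{i\le N}\E e_{i,1}\le V/\nu\le C\epsilon^2$. Together with \eqref{eq:cc},
\[
\limsup_N\frac1N\sum_{i=1}^N\sum_{k\ge1}\E(C_{i,k}-c_k)^2\le C\epsilon^6\nu^4\le C(\epsilon+\epsilon\nu)^2\sum_kc_k^2 .
\]
Average \eqref{eq:innov} over $n\le N$ and use the triangle inequality in $L^2$, noting that $\hat p_i=\bar p+O(\epsilon)$. Every limit point of $N^{-1}\sum_{n\le N}\E\hat m_n^2$ then equals
\[
\frac{\sum_kc_k^2}{\bar p(1-\bar p)}\big(1+O(\epsilon+\epsilon\nu)\big).
\]
Finally, $D_N^{\bar p}=\sum_{n<N}\E\kl(\hat p_n\|\bar p)$ and $\kl(\hat p_n\|\bar p)=(1+O(\epsilon))\,\hat m_n^2/(2\bar p(1-\bar p))$. So \eqref{eq:GV} gives (c).
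\end{proof}

\subsection{Proofs for sections \ref{sec:power} and \ref{sec:application}}
\subsubsection{Proof of Theorem \ref{thm:fourth}}
\begin{proof}
(a) By \eqref{eq:basic} and lemma \ref{lem:dichotomy}, it suffices to show that $\sum_i\E\hat m_i^2<\infty$. Either hypothesis implies $\delta(0)<\infty$. Put $\delta_i=\delta(i/4)$ and $a_i=a(i/4)$, and recall that $\Pp(S_{i-1}<i/4)\le Ce^{-ci}$. Lemma \ref{lem:predict} applied to $m\,1_{[i/4,\infty)}$ gives
\begin{equation}
\label{eq:local}
\E\big(\E[m(S_{i+j})\mid\Y_i]\big)^2\le\delta_i^2\,\E e_{i,j}+Ce^{-ci}.
\end{equation}
We also use Abel summation. If the partial sums of $(x_i)$ are at most those of $(y_i)$, both nonnegative, then $\sum\delta_i^2x_i\le\sum\delta_i^2y_i$, because $\delta_i$ is nonincreasing.

Assume the first hypothesis. By \eqref{eq:three2} and \eqref{eq:local},
\[
\E\hat m_{i+2}^2\le C\big(\delta_i^2\,\E e_{i,3}+\delta_i^4+e^{-ci}\big).
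\]
By lemma \ref{lem:budget} and \eqref{eq:three1}, the partial sums of $\E e_{i,3}$ are at most those of $C(\delta_i^2+1/i)$. So $\sum\E\hat m_i^2\le C+C\sum(\delta_i^4+\delta_i^2/i)$, which is finite by Cauchy--Schwarz.

Assume the second hypothesis. We have $I(Y_i;S_i\mid\Y_{i-1})\le\E\kl(p(S_i)\|\frac12)\le C(a_i^2+e^{-ci})$. So the partial sums of $\E e_{i,1}$ are at most those of $C(a_i^2+1/i)$. Now \eqref{eq:local} with $j=1$ gives $\sum\E\hat m_i^2\le C+C\sum\delta_i^2(a_i^2+1/i)<\infty$.

(b) The function $\theta$ is nonincreasing and at most $\frac12$, with $\int\theta^2<\infty$ and $\int\theta u^2=\infty$. Under $H_0$ the labels are fair coins independent of the timestamps, so $E^R$ is a nonnegative martingale.

Put $\theta_i=\theta(i/2)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, it suffices to show that $\sum\theta_i\sigma_{i+1}\sigma_{i+2}=+\infty$. The series $\sum\theta_i(\sigma_{i+1}\sigma_{i+2}-4R(S_i))$ converges almost surely, because its even and odd terms each form an $L^2$-bounded martingale. By \eqref{eq:repeat}, $4R\ge2F^2$. Also $\theta_i\ge\theta(S_i)$ eventually. By Campbell's theorem \citep{Kingman}, $\sum\theta(S_i)F(S_i)^2=\infty$ almost surely provided $\int\theta F^2=\infty$.

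Since $m=F-F'$, on $[s,s+L]$ the function $\Delta(x)$ equals a constant plus $\int_s^xF-F(x)$. Its variance there is therefore at most $2(L+1/L)\int_s^{s+L}F^2$. So $\int_s^{s+L}F^2\ge c'u(s)^2$ for large $s$. Summing over consecutive intervals and using the monotonicity of $\theta$ and $u$ gives $\int\theta F^2=\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:phase}}
\begin{proof}
Put $\kappa=1/(1+\beta)$ and $\varphi(t)=\frac{1+\beta}2t^\beta(1+t)^{-\gamma}$. Then
\[
\Lambda(t)=t^{1+\beta},\qquad 2m(s)=(1+s^\kappa)^{-\gamma}g(s^\kappa),\qquad\Delta(\Lambda(t))=\int_0^t\varphi g .
\]

\emph{Invisibility.} If $4\gamma>2+2\beta$, then $\sum_i\E m(S_i)^2=\int m^2<\infty$. So $D_n^{1/2}$ is bounded by \eqref{eq:chain} and \eqref{eq:kl}, and lemma \ref{lem:dichotomy} applies. This covers $\beta\ge1$.

Let $\beta<1$ and $4\gamma>\min(1+3\beta,1+5\beta)$. Then $\gamma>\beta$, so $\varphi$ eventually decreases to zero. As $g$ has a bounded primitive, integration by parts gives $\delta(\Lambda(t))=O(t^{\beta-\gamma})$. Also $a(\Lambda(t))=O(t^{-\gamma})$. The tails of the two integrals in theorem \ref{thm:fourth}(a) are thus bounded by multiples of
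\[
\int_1^\infty t^{5\beta-4\gamma}\,dt\qquad\text{and}\qquad\int_1^\infty\big(t^{3\beta-4\gamma}+t^{2\beta-2\gamma-1}\big)dt .
\]
At least one of these is finite.

\emph{Visibility for $\beta\le0$.} Here the condition is $4\gamma\le1+5\beta$. Call $[\Lambda(d),\Lambda(d+1)]$ day $d$, for integers $d\ge1$. Its length is at most one. As $d\to\infty$, uniformly in $x\in[0,1]$,
\[
\Delta(\Lambda(d+x))-\Delta(\Lambda(d))=\varphi(d)\Big(\int_0^xg+o(1)\Big),\qquad\frac{\Lambda'(d+x)}{\Lambda'(d)}\to1 .
\]
So the variance of $\Delta$ over day $d$ is at least $c\,d^{2(\beta-\gamma)}$ for large $d$. Whole days, all with $d\sim s^\kappa$, cover at least half of $[s,s+4]$. Hence theorem \ref{thm:fourth}(b) applies with $L=4$ and $u(s)=(1+s)^{(\beta-\gamma)\kappa}$, for which $\int u^4=\infty$.

\emph{Visibility for $\beta>0$.} Now $0<\kappa<1$. Put $\rho=\min(1,2-2\kappa)$, so that the condition reads $4\gamma\kappa\le1+\rho$. Choose $j$ with $g_j=\int_0^1g(t)e^{-2\pi\ii jt}dt\ne0$, and let $\chi(s)=e^{-2\pi\ii js^\kappa}$. For a small $\eta>0$, consider the block $B=\{n+1,\dots,n+\ell\}$ with $\ell=\lceil\eta n^\rho\rceil$, and put $A=\sum_{i\in B}2m(S_i)\chi(i)$. We claim that $\eta$ can be fixed so that, for all large $n$,
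\begin{equation}
\label{eq:good}
\Pp\big(|A|\ge\tfrac12|g_j|\,\ell\,n^{-\gamma\kappa}\big)\ge\tfrac12 .
\end{equation}
With $\Phi_i=S_i^\kappa-i^\kappa$, write
\[
A=\sum_{i\in B}g(S_i^\kappa)\chi(S_i)\cdot(1+S_i^\kappa)^{-\gamma}\cdot e^{2\pi\ii j\Phi_i}.
\]
We treat the three factors in turn.

The sum of the first factors differs from $\int_{S_n}^{S_{n+\ell}}g(s^\kappa)\chi(s)\,ds$ by a compensated Poisson integral with second moment at most $\ell$. The function $g(t)e^{-2\pi\ii jt}-g_j$ has a bounded primitive, so integration by parts shows that the integral equals $g_j(S_{n+\ell}-S_n)+O(S_{n+\ell}^{1-\kappa})$. Since $\rho>1-\kappa$, the sum is $\ell(g_j+o_P(1))$.

The second factor is $n^{-\gamma\kappa}(1+O(\eta)+o_P(1))$, uniformly on $B$.

For the third, let $W_i=S_i-i$. Since $\max_{i\le n+\ell}|W_i|=O_P(\sqrt n)$, Taylor expansion gives, uniformly on $B$,
\[
\Phi_i-\Phi_n=\kappa i^{\kappa-1}(W_i-W_n)+\kappa(i^{\kappa-1}-n^{\kappa-1})W_n+o_P(1).
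\]
The maxima over $B$ of the first two terms have $L^2$ norms $O(n^{\kappa-1}\sqrt\ell)$ and $O(n^{\kappa-3/2}\ell)$, the first by Doob's inequality. Both are $O(\sqrt\eta)$ for large $n$, because $\rho\le2-2\kappa$ and $\rho\le\frac32-\kappa$. So $\max_B|\Phi_i-\Phi_n|\le\eta^{1/4}$ with probability at least $1-O(\sqrt\eta)-o(1)$. Taking $\eta$ small proves \eqref{eq:good}.

Now take consecutive blocks $B_k$, with $n_1=1$ and $n_{k+1}=n_k+\ell_k$, and put $\mu_k=\ell_kn_k^{-2\gamma\kappa}$. Since $\mu_k^2\asymp\sum_{i\in B_k}i^{\rho-4\gamma\kappa}$, we have $\sum\mu_k^2=\infty$, and hence $\sum\mu_k^2/(1+\mu_k)=\infty$. By the converse of the Cauchy--Schwarz inequality, there are $\theta_k\ge0$ with
\[
\sum_k\theta_k^2(1+\mu_k)<\infty,\qquad\sum_k\theta_k\mu_k=\infty .
\]
Define the clock-free statistics
\[
\zeta_k=\ell_k^{-1}\Big|\sum_{i\in B_k}\sigma_i\chi(i)\Big|^2-1 .
\]
Under $P$ they are independent and centred with bounded variances, so $\sum\theta_k\zeta_k$ converges $P$-almost surely. Suppose the pair were invisible. The series would then converge $Q$-almost surely as well.

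Given $S=(S_i)$, the $\zeta_k$ are independent, with
\[
\E[\zeta_k\mid S]=\frac{|A_k|^2}{\ell_k}-\frac4{\ell_k}\sum_{i\in B_k}m(S_i)^2,\qquad\Var(\zeta_k\mid S)\le C\Big(1+\frac{|A_k|^2}{\ell_k}\Big).
\]
Since $S_i/i\to1$, almost surely $|A_k|^2/\ell_k=O(\mu_k)$ and the subtracted term is $O(\mu_k/\ell_k)=o(\mu_k)$. So $\sum\theta_k(\zeta_k-\E[\zeta_k\mid S])$ converges almost surely, and it follows that
\[
\sum_{k\le N}\theta_k\frac{|A_k|^2}{\ell_k}=o\Big(\sum_{k\le N}\theta_k\mu_k\Big)\qquad\text{almost surely}.
\]
On the event in \eqref{eq:good}, $|A_k|^2/\ell_k\ge|g_j|^2\mu_k/4$. The proportion of the first $N$ blocks on which that event occurs, weighted by $\theta_k\mu_k$, therefore tends to zero almost surely. By bounded convergence so does its expectation, which contradicts \eqref{eq:good}. By lemma \ref{lem:dichotomy}, the pair is visible.
\end{proof}

\end{document}
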